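# Loss Bounds for the MAP Algorithm with an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon's relative loss bounds for the MAP algorithm (follow the regularized leader, run on the true losses) require a sufficiently convex prior. We determine what happens without one. For nonnegative 1-Lipschitz convex losses on a set of unit diameter in $\mathbb R^d$, and for every convex prior, the number of trials with loss at least $b$ is at most
$$(d+1+\varepsilon)L^*/b+\tilde O(b^{-(d+1)/2}),$$
where $L^*$ is the loss of the best fixed prediction. The multiplier and the exponent are both optimal. The same analysis gives the critical exponent of the additive term in bounds on the total loss. It also gives the exact multiplier, for every learning rate $\eta$ and every dimension, under the two inequalities from which Gordon derived the multiplier $1/(1-\eta)$.

## 1 The problem

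A learner makes predictions $w_1,\dots,w_T$ in a compact convex set $\mathcal W\subset\mathbb R^d$. After predicting $w_t$ it sees a convex function $l_t\ge0$ and pays $l_t(w_t)$. We choose units so that $\mathcal W$ has Euclidean diameter at most 1 and $l_1,\dots,l_T$ are 1-Lipschitz.

The learner also holds a prior $l_0$. This may be any closed convex function which has minimum 0 and is infinite outside $\mathcal W$. Write
$$L_t=\sum_{s=0}^{t-1}l_s,\qquad \tau_t=\min_w L_t(w),\qquad L^*=\tau_{T+1}.$$
The MAP algorithm of [Gor99] predicts a *leader*, that is, any minimizer $w_t$ of $L_t$.

Gordon compares the convexity of $L_t$ with that of $l_t$ through a learning rate $\eta$, and bounds the total loss by $L^*/(1-\eta)$ when $\eta<1$. To motivate his condition on the prior, he gives a one-dimensional example with a flat prior, in which the algorithm makes the worst prediction on every trial. Even so, it pays only about $2L^*$. We take that example as our starting point. What relative loss bound does the MAP algorithm satisfy when the prior is weak, or absent?

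With $N$ experts and losses in $\{0,1\}$, following the leader makes at most $NL^*+N-1$ mistakes [BM07]. In our problem, call a trial a *mistake* if its loss is at least $b$. Covering $\mathcal W$ by $N=O(b^{-d})$ cells of diameter $b/2$ gives the analogous bound $N(2L^*/b+1)$. We show that the two occurrences of $N$ should be replaced by two different numbers:
$$\#\{t:l_t(w_t)\ge b\}\ \le\ (d+1+\varepsilon)\frac{L^*}{b}+\tilde O\big(b^{-(d+1)/2}\big). \tag{1}$$
Here $\tilde O$ hides a constant depending on $d$ and $\varepsilon$, and a power of $\ln(T/b)$. Neither $d+1$ nor the exponent $(d+1)/2$ can be lowered. The main difficulty is to get both at once, since the adversary can spend part of $L^*$ to drive the leader back into regions where it has already been penalized.

We obtain two further results for the total loss. First, a bound $O(L^*+T^\gamma)$ holds for every $\gamma>\frac{d-1}{d+1}$ and fails for every $\gamma<\frac{d-1}{d+1}$. Second, under the two inequalities used in Gordon's proof, the best multiplier of $L^*$ with a sublinear additive term is
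$$
c(d,\eta)=\begin{cases}\dfrac{1+\sqrt{1+4\eta}}2, & \eta\le \dfrac{d^2-1}4,\\[2ex] 1+\dfrac{4d\eta}{(d+1)^2+4\eta}, & \eta\ge \dfrac{d^2-1}4.\end{cases} \tag{2}
$$
So there is no singularity at $\eta=1$. The multiplier grows like $\sqrt\eta$ and then levels off at $d+1$.

These guarantees depend on using the true losses. Take $\mathcal W=[-\frac12,\frac12]$, $l_0(w)=\frac w2+\frac14$ and $l_t(w)=|w|$. Gordon's generalized gradient descent, which replaces each loss by a tangent, alternates between the endpoints and pays $T/2$, while $L^*=\frac14$.

Earlier positive results for following the leader use curvature of the losses [HAK07], curvature of the domain [HLGS17, Mol20], a small number of leader changes [REGK14], or independent data [HKLM16]. We assume none of these. A well-tuned prior does of course achieve multiplier 1. Our bounds describe what every prior achieves, and they include plain empirical risk minimization with arbitrary tie breaking.

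Section 2 collects three facts from convex geometry. Section 3 reduces our problem to bounding the nonlinearity of the losses near the leader, and Sections 4 and 5 supply that bound. Section 6 treats learning rates, and Section 7 gives the matching examples.

## 2 Convex geometry

The letter $C$ denotes constants depending only on $d$, and $C_\varepsilon$ may also depend on $\varepsilon$. The Euclidean unit ball is $\mathbb B$. For $t\ge1$ we extend $l_t$ to $\mathbb R^d$ by $\min_{y\in\mathcal W}(l_t(y)+|x-y|)$, which is still convex, nonnegative and 1-Lipschitz.

We measure the nonlinearity of a convex function $f$ on a segment by
$$\operatorname{bend}(f;x,y)=f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\ge0,$$
and we abbreviate $D_vf(z)=\operatorname{bend}(f;z-v,z+v)$. The gap between $f$ and its chord is concave and nonnegative, so it never exceeds twice its value at the midpoint. That is, for $\lambda\in[0,1]$,
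$$f((1-\lambda)x+\lambda y)\ge(1-\lambda)f(x)+\lambda f(y)-\operatorname{bend}(f;x,y). \tag{3}$$

A bend can always be detected on a subsegment which has room on both sides.

**Lemma 1** *Let $f$ be convex and 1-Lipschitz, let $|x-y|\le1$, and let $\delta\in(0,1]$. There are $z$ and $v$ with $z\pm4v\in[x,y]$ and*
$$\operatorname{bend}(f;x,y)\le\delta+C\ln(3/\delta)\,D_vf(z).$$

PROOF: Put $\psi(\lambda)=f(x+\lambda(y-x))$ and $r(\lambda)=\min(\lambda,1-\lambda)$. The bend equals $\int_{(0,1)} r\,d\psi'$, and the measure $d\psi'$ has mass at most 2. So the region $r\le\delta/2$ contributes at most $\delta$.

Cover the rest by $C\ln(3/\delta)$ intervals $[\lambda-r(\lambda)/8,\lambda+r(\lambda)/8]$. On such an interval $r\le9r(\lambda)/8$. The second difference of $\psi$ at $\lambda$ with step $r(\lambda)/4$ is at least $r(\lambda)/8$ times the mass of the interval. Hence the interval contributes at most 9 times that second difference. Take the interval which contributes most. □

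The next lemma limits how often we can bend short flat segments with a common center. It is an analog, for even convex functions, of the log-determinant argument in online regression [AW01].

**Lemma 2** *Let $\phi_1,\dots,\phi_n$ be even, convex and 2-Lipschitz on $\mathbb R^d$, with $\phi_t(0)=0$, and let $h>0$. Suppose that $|v_t|\le\frac12$ and $\sum_{s<t}\phi_s(2v_t)\le2h$ for all $t$. Then*
$$\sum_t\min(\phi_t(v_t),h)\le Ch\ln(3+n/h).$$

PROOF: Each $\phi_t$ is nonnegative. Let $F_t=\sum_{s<t}\phi_s$ and $Z_t=\int_{\mathbb B}e^{-F_t/h}$, and let $\gamma$ be a subgradient of $\phi_t$ at $v_t$. If $y\in\mathbb B$ and $\gamma\cdot y\ge0$, then $x=v_t+y/2$ lies in $\mathbb B$ and satisfies
$$\phi_t(x)\ge\phi_t(v_t),\qquad F_t(x)\le\tfrac12F_t(2v_t)+\tfrac12F_t(y)\le h+F_t(y).$$
Since $F_t$ is even, these $y$ carry at least half of $Z_t$. So the corresponding $x$ carry at least $2^{-d-1}e^{-1}Z_t$, and
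$$\ln(Z_t/Z_{t+1})\ge\min(\phi_t(v_t),h)/(Ch).$$
Integrating over the ball of radius $\min(1,h/n)$ gives $Z_{n+1}/Z_1\ge e^{-2}\min(1,h/n)^d$. Now sum over $t$. □

The last lemma is the source of the exponent $(d+1)/2$. Projecting a mesh onto a convex body is the approximation method of [Dud74, BI75]. We keep the triangulation of the mesh and update the projections lazily, so that one small family serves a whole nested sequence. A *simplex* here means the convex hull of $d+1$ points, possibly degenerate.

**Lemma 3** *Let $H_1\supseteq\dots\supseteq H_T$ be nonempty compact convex sets of diameter at most 1, and let $\delta\in(0,1]$. There is a family of at most $C\delta^{-(d+1)/2}$ simplices with the following property. For every $t$ and every $x\in H_t$, some member $\Sigma$ satisfies $x\in\Sigma\subseteq H_t+\delta\mathbb B$.*

PROOF: Put the origin in $H_T$, and let $A_t=H_t+\delta\mathbb B\subseteq2\mathbb B$. Let $\rho$ be a small constant times $\sqrt\delta$. Triangulate the boundary $Q$ of $[-3,3]^d$ with facets of diameter at most $\rho$, using at most $C\rho^{-(d-1)}$ vertices, each in at most $C$ facets.

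For each vertex $z$, choose points $\pi_t(z)\in A_t$ with
$$|z-\pi_t(z)|\le\operatorname{dist}(z,A_t)+\rho^2 .$$
We do this backward in time, keeping the current point while it qualifies, and otherwise replacing it by the point of $A_t$ nearest to $z$. Each replacement shortens the distance by more than $\rho^2$, so there are at most $C\rho^{-2}$ replacements per vertex.

Our family consists of the simplices $\operatorname{conv}(0,\pi_t(z_1),\dots,\pi_t(z_d))\subseteq A_t$, over all times $t$ and all facets $z_1\dots z_d$. Each replacement creates at most $C$ new ones, so there are at most $C\rho^{-(d+1)}$ in total.

Fix $t$ and $x\in H_t$, and extend $\pi_t$ linearly over the facets. For $z\in Q$, let $q$ be the nearest point of $A_t$, and let $n=(z-q)/|z-q|$. If $z'$ is a vertex of a facet containing $z$ and $p=\pi_t(z')$, then
$$
\begin{aligned}
C\rho^2&\ge|z'-p|^2-|z'-q|^2\\
&=|q-p|^2+2(z'-z)\cdot(q-p)+2(z-q)\cdot(q-p)\\
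&\ge-\rho^2+2|z-q|\,n\cdot(q-p).
\end{aligned}
$$
Since $|z-q|\ge1$, a small enough constant in $\rho$ gives $n\cdot(q-\pi_t(z))<\delta$. On the other hand $x+\delta n\in A_t$, so $n\cdot(q-x)\ge\delta$. Thus both $\pi_t(z)-x$ and $z-x$ have positive inner product with $n$.

It follows that the straight-line homotopy from the inclusion of $Q$ to $\pi_t$ avoids $x$. If none of the simplices for time $t$ contained $x$, we could go on to contract $\pi_t$ to the origin, still avoiding $x$. This is impossible because $Q$ surrounds $x$. □

## 3 Proof strategy

The proof has three steps. We first compare the mode of the posterior with a random draw from a tempered posterior. This costs a factor $d+1$, plus the bend of $l_t$ over the set of near-leaders. We then show that a typical loss is small at all later near-leaders simultaneously. Finally, we use that fact to sort the trials into a few classes, within which Lemma 2 controls the bends.

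Fix loss levels $0<a\le b$ with $a\le1$, and fix $\varepsilon\in(0,\frac14]$. Set
$$\sigma=b/\varepsilon,\qquad h=(d+1)\sigma/\varepsilon,\qquad\delta=\varepsilon a,\qquad\Lambda=\ln(3T/\delta).$$
The set of near-leaders on trial $t$, and the truncated bend of $l_t$ over it, are
$$K_t=\{w:L_t(w)\le\tau_t+h\},\qquad \beta_t=\min\Big(b,\ \max_{x,y\in K_t}\operatorname{bend}(l_t;x,y)\Big).$$
The past losses are nearly linear on $K_t$: for $x,y\in K_t$,
$$\sum_{1\le s<t}\operatorname{bend}(l_s;x,y)\le\operatorname{bend}(L_t;x,y)\le2h. \tag{4}$$
We may assume that the domain of $l_0$ has nonempty interior. Otherwise we pass to its affine hull, which only improves our bounds.

### 3.1 One-step loss

We use the potential of continuous exponential weights [Cov91, BK99],
$$\Phi_t=-\sigma\ln\int e^{-L_t/\sigma}.$$
It is nondecreasing in $t$. Let $p_t=\min(b,l_t(w_t))$ and $f_t=\min(b,\min_{K_t}l_t)$. The factor $d+1$ below arises as in the classical Minkowski–Radon inequality for the centroid of a convex body.

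**Lemma 4** *On every trial,*
$$\frac{p_t+df_t}{d+1}\le\frac{\Phi_{t+1}-\Phi_t}{(1-\varepsilon)^2}+\beta_t .$$

PROOF: We may assume that $\beta_t$ is smaller than the left side, so that $\beta_t<b$.

Draw $x$ with density proportional to $e^{-L_t/\sigma}$. Equivalently, draw a level $\zeta>0$ with density proportional to $e^{-\zeta/\sigma}V(\zeta)$, where $V(\zeta)$ is the volume of $\{L_t\le\tau_t+\zeta\}$, and then draw $x$ uniformly from that set. By convexity $V(\zeta)/\zeta^d$ is nonincreasing. So $\zeta$ is stochastically smaller than a gamma variable with mean $(d+1)\sigma$, and $\Pr(\zeta>h)\le\varepsilon$.

Condition on a level $\zeta\le h$. In polar coordinates about $w_t$ we have $x=(1-\lambda)w_t+\lambda y$, where $y\in K_t$ and $\lambda$ has density $d\lambda^{d-1}$ on $[0,1]$. By (3),
$$\min(b,l_t(x))\ge(1-\lambda)p_t+\lambda f_t-\beta_t.$$
Since $E\lambda=d/(d+1)$ and $l_t\ge0$, we get, without conditioning,
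$$E\min(b,l_t(x))\ge(1-\varepsilon)\Big(\frac{p_t+df_t}{d+1}-\beta_t\Big).$$
Finally, since $b/\sigma=\varepsilon$,
$$\Phi_{t+1}-\Phi_t\ge\sigma E\big(1-e^{-l_t(x)/\sigma}\big)\ge(1-\varepsilon)E\min(b,l_t(x)).\qquad□$$

### 3.2 Summing over trials

Let $\alpha=a/T$. For $x$ in the domain of $l_0$, convexity of the prior and the Lipschitz condition give
$$L_{T+1}((1-\alpha)w_{T+1}+\alpha x)\le L^*+a+l_0(x).$$
Integrating over $x$ shows that $\Phi_{T+1}-\Phi_1\le L^*+a+d\sigma\ln(T/a)$. So Lemma 4 gives, for every set $S$ of trials,
$$\sum_{t\in S}(p_t+df_t)\le(d+1+C\varepsilon)L^*+C_\varepsilon b\Lambda+(d+1)\sum_{t\in S}\beta_t. \tag{5}$$
For losses which are affine on $\mathcal W$ the last sum vanishes. The next two sections bound it in general.

## 4 Later leaders

The be-the-leader lemma [KV05] says that $\sum_sl_s(w_{s+1})\le L^*$. We need a stronger statement, in which each loss is evaluated at whichever later near-leader is worst for it. The proof uses a dyadic decomposition of time, as in the Rademacher–Menshov inequality, together with barycentric spanners [AK08].

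**Lemma 5** *Let $t_1\le\dots\le t_N$ and $x_i\in K_{t_i}$. Then, with an empty maximum read as 0,*
$$\sum_{s=1}^T\ \max_{i:\,t_i>s}l_s(x_i)\le C\ln(2N)\,L^*+CNh .$$

PROOF: By the sum rule for subgradients [Roc70, Theorem 23.8], for each $t$ there are affine functions $m_{s,t}\le l_s$ ($1\le s<t$), tangent at $w_t$, such that $l_0+\sum_sm_{s,t}$ has minimum $\tau_t$. Put $m_{s,t}=0$ for $s\ge t$. For $t\le t_i$ we then have
$$\sum_{1\le s<t_i}(l_s-m_{s,t})(x_i)\le\tau_{t_i}-\tau_t+h, \tag{6}$$
and every term on the left is nonnegative.

Split the list $1,\dots,N$ in halves recursively, forming a binary tree. For a node $I$, let $t_I$ be its earliest time, and let $t_I^-$ be the earliest time of its parent. For the root let $t_I^-=1$. Define the affine functions
$$q_{s,I}=m_{s,t_I}-m_{s,t_I^-},$$
which vanish for $s\ge t_I$. Telescoping from the root to the leaf $i$ gives
$$l_s(x_i)=(l_s-m_{s,t_i})(x_i)+\sum_{I\ni i}q_{s,I}(x_i).$$

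In each node choose a set $V_I\subseteq I$ of at most $d+1$ indices whose points span a simplex of maximum volume in the affine hull of $\{x_i:i\in I\}$. By Cramer's rule, all points of the node have barycentric coordinates in $[-1,1]$ with respect to this simplex. Therefore
$$\max_{i:\,t_i>s}l_s(x_i)\le\sum_{i:\,t_i>s}(l_s-m_{s,t_i})(x_i)+\sum_I\sum_{j\in V_I}|q_{s,I}(x_j)|.$$

Now sum over $s$. By (6) the first part totals at most $Nh$. For the second part, write $q_{s,I}=(l_s-m_{s,t_I^-})-(l_s-m_{s,t_I})$ and apply (6) twice:
$$\sum_s|q_{s,I}(x_j)|\le2\big(\tau_{t_j}-\tau_{t_I^-}+h\big).$$
The difference $\tau_{t_j}-\tau_{t_I^-}$ is at most the increase of $\tau$ across the parent of $I$, or at most $L^*$ for the root. The increases across the nodes of any one level sum to at most $L^*$. There are at most $C\ln(2N)$ levels and fewer than $2N$ nodes, so the result follows. □

## 5 General loss bounds

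### 5.1 The total bend

**Lemma 6** *For every set $S$ of trials,*
$$\sum_{t\in S}\beta_t\le C\varepsilon\,(L^*+a|S|)+C_\varepsilon\,b\,a^{-(d+1)/2}\Lambda^{3d+5}.$$

PROOF: Apply Lemma 3 to the sets $H_t=\operatorname{conv}\bigcup_{r=t}^TK_r$, and write $M_t=\max_{H_t}l_t$.

*The size of the losses.* For each simplex $\Sigma$ in the family, take the last $t$ with $\Sigma\subseteq H_t+\delta\mathbb B$. By Carathéodory's theorem, each vertex of $\Sigma$ is within $\delta$ of a convex combination of $d+1$ points, each belonging to some $K_r$ with $r\ge t$. Mark these points and their trials $r$. This gives $N\le C\delta^{-(d+1)/2}$ marked pairs $(t_i,x_i)$.

The marked trials contribute at most $Nb$ to our sum, so we remove them from $S$. If $s$ is unmarked, every point of $H_s$ is within $\delta$ of $\operatorname{conv}\{x_i:t_i>s\}$. By convexity of $l_s$ and Lemma 5,
$$\sum_{s\in S}M_s\le\delta|S|+C\Lambda L^*+CNh. \tag{7}$$

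*The classes.* For $t\in S$, Lemma 1 gives $z_t$ and $v_t$ with $z_t\pm4v_t\in K_t$ and
$$\beta_t\le\delta+C\Lambda\min\big(D_{v_t}l_t(z_t),h\big). \tag{8}$$
The truncation at $h$ is allowed because $\beta_t\le b\le h$.

Choose a simplex $\Sigma$ of the family with $z_t\in\Sigma\subseteq H_t+\delta\mathbb B$, and write $z_t$ as a convex combination of its vertices with weights $\alpha_0,\dots,\alpha_d$. Let $\theta=\varepsilon/\Lambda^2$. The *class* of $t$ is specified by $\Sigma$ and the $d+1$ integers $\lfloor\theta^{-1}\ln(\alpha_i+\delta)\rfloor$. The number of classes is at most
$$C\delta^{-(d+1)/2}(\Lambda/\theta)^{d+1}. \tag{9}$$

*A common center.* Fix a class. Let $\bar z$, with weights $\bar\alpha_i$, be the point $z_t$ of its first member. For any member $t$, with weights $\alpha_i$, we have $|\bar\alpha_i-\alpha_i|\le2\theta(\alpha_i+\delta)$. So the two points $z_t\pm(\bar z-z_t)/(2\theta)$ are affine combinations of the vertices with weights at least $-\delta$, and they lie in $H_t+C\delta\mathbb B$.

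For $|j|\le2$, average these points with $z_t+2jv_t\in H_t$. For every $s\le t$ we obtain
$$z_t+jv_t\pm\frac{\bar z-z_t}{4\theta}\ \in\ H_s+C\delta\mathbb B .$$
On this set $0\le l_s\le M_s+C\delta$. Convexity along the segment between these two points, whose midpoint is $z_t+jv_t$, gives
$$|l_s(\bar z+jv_t)-l_s(z_t+jv_t)|\le4\theta(M_s+C\delta).$$
Put $\xi_s=16\theta(M_s+C\delta)$. Then for members $s\le t$ and $j=1,2$,
$$|D_{jv_t}l_s(\bar z)-D_{jv_t}l_s(z_t)|\le\xi_s. \tag{10}$$

*The sum within a class.* For each member $s$ define
$$\phi_s(v)=\max\big(0,\,D_vl_s(\bar z)-\xi_s\big).$$
These functions are even, convex and 2-Lipschitz, and they vanish at 0. By (10) and (4), the sum of $\phi_s(2v_t)$ over members $s<t$ is at most $2h$. Lemma 2 therefore bounds the sum of $\min(\phi_t(v_t),h)$ over the class by $Ch\Lambda$. Also, (10) gives $D_{v_t}l_t(z_t)\le\phi_t(v_t)+2\xi_t$.

Substituting in (8), and using (9) to sum over classes, we have
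$$\sum_{t\in S}\beta_t\le\delta|S|+C\Lambda\theta\sum_{t\in S}(M_t+\delta)+Ch\Lambda^2\delta^{-(d+1)/2}(\Lambda/\theta)^{d+1}.$$
The result follows from (7) and the values of $\delta$, $\theta$ and $h$. □

### 5.2 The bound

**Theorem 1** *For every $d$ and $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every prior, every loss sequence, and all $0<a\le b$ with $a\le1$, the MAP algorithm satisfies*
$$\sum_{t:\ l_t(w_t)\ge a}\min(l_t(w_t),b)\ \le\ (d+1+\varepsilon)L^*+C_\varepsilon\,b\,a^{-(d+1)/2}\ln^{3d+5}(3T/a).$$
*In particular, taking $a=b$ gives the mistake bound (1).*

PROOF: Let $S=\{t:l_t(w_t)\ge a\}$, and let $Y$ be the left side, so that $a|S|\le Y$. By (5) and Lemma 6,
$$Y\le(d+1+C\varepsilon)L^*+C\varepsilon Y+C_\varepsilon\,b\,a^{-(d+1)/2}\Lambda^{3d+5}.$$
For small $\varepsilon$, move $C\varepsilon Y$ to the left and rename $\varepsilon$. □

### 5.3 Total loss

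To bound the total loss we apply Theorem 1 to a few ranges of loss sizes.

**Theorem 2** *Let $q=2/(d+1)$, and let $\gamma_m=(1+q+\dots+q^m)^{-1}$ for an integer $m\ge1$. For every $\varepsilon>0$,*
$$\sum_{t=1}^Tl_t(w_t)\le\big(m(d+1)+\varepsilon\big)L^*+O\big(T^{\gamma_m}\ln^{3d+5}(3T)\big),$$
*where the implied constant depends only on $d$, $m$ and $\varepsilon$. Here $\gamma_1=\frac{d+1}{d+3}$, and $\gamma_m$ decreases to $\frac{d-1}{d+1}$.*

PROOF: Subtracting from each loss its minimum over $\mathcal W$ leaves the predictions unchanged and strengthens the claim. So assume $l_t\le1$ on $\mathcal W$.

Put $A=T^{\gamma_m}$, $a_0=1$ and $a_i=(a_{i-1}/A)^q$. Then $a_{i-1}a_i^{-(d+1)/2}=A$, and $a_m=A/T\ge 1/T$. For $i=1,\dots,m$, Theorem 1 with $(a,b)=(a_i,a_{i-1})$ and with $\varepsilon/m$ in place of $\varepsilon$ accounts for the trials whose loss lies in $[a_i,a_{i-1}]$. The remaining trials cost at most $Ta_m=A$. □

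## 6 Learning rates

We now return to the setting of Gordon's Theorem 2, with the true losses and a fixed learning rate. Let $g$ be a gauge. His hypotheses enter his proof through two inequalities. The first is quadratic growth of the cumulative loss:
$$L_t(w)-L_t(w_t)\ge\frac{g(w-w_t)^2}{2\eta}. \tag{11}$$
The second is $l_t\ge\frac12g^\circ(-l_t')^2$, where $g^\circ$ is the polar gauge. We use it in the form
$$l_t(x)-l_t(y)\le\sqrt{2l_t(x)}\;g(y-x)\qquad(x,y\in\mathcal W). \tag{12}$$

For real $k\ge1$ define
$$\rho_k=\frac{4k\eta}{(k+1)^2+4\eta}.$$
This increases up to $k=\sqrt{1+4\eta}$ and decreases afterward. So the constant in (2) is $c(d,\eta)=1+\max_{1\le k\le d}\rho_k$.

**Theorem 3** *Suppose that (11) and (12) hold, and that $l_t\le1$ on $\mathcal W$ for $t\ge1$. For every $\varepsilon>0$,*
$$\sum_{t=1}^Tl_t(w_t)\le\big(c(d,\eta)+\varepsilon\big)L^*+O\big(T^{(d+1)/(d+3)}\ln^{3d+5}(3T)\big),$$
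*where the implied constant depends only on $d$, $\eta$ and $\varepsilon$.*

PROOF: Take $b=1$, $a=T^{-2/(d+3)}$ and $S=\{1,\dots,T\}$. Let $r_t=g(w_{t+1}-w_t)$, and write
$$Y=\sum_tl_t(w_t),\qquad F=\sum_tf_t,\qquad P=\sum_t\frac{r_t^2}{2\eta}.$$
Let $\mathcal E$ stand for any quantity bounded by $C\varepsilon^{1/4}(L^*+Y)+C_\varepsilon T^{(d+1)/(d+3)}\Lambda^{3d+5}$, where the constants may now depend on $\eta$. By (5) and Lemma 6,
$$Y-L^*\le d(L^*-F)+\mathcal E. \tag{13}$$

Since $L_t(w_{t+1})\le\tau_{t+1}\le\tau_t+1$, we have $w_{t+1}\in K_t$. By (11),
$$\tau_{t+1}-\tau_t\ge l_t(w_{t+1})+\frac{r_t^2}{2\eta}, \tag{14}$$
and so $F+P\le L^*$.

Next we bound the slope of $l_t$ by its smallest value on $K_t$. Let $y$ minimize $l_t$ on $K_t$. Put $\kappa=\sqrt\varepsilon$, $x=y+\kappa(w_t-y)$ and $x'=y+\kappa(w_{t+1}-y)$. If $\beta_t<1$, then (3) and convexity give
$$l_t(x)-l_t(x')\ge\kappa\big(l_t(w_t)-l_t(w_{t+1})\big)-\beta_t,\qquad l_t(x)\le f_t+\kappa\,l_t(w_t).$$
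Applying (12) to $x$ and $x'$ yields
$$l_t(w_t)-l_t(w_{t+1})\le r_t\sqrt{2(f_t+\kappa\,l_t(w_t))}+\beta_t/\kappa,$$
which also holds trivially if $\beta_t=1$. Sum over $t$, using (14), the Cauchy–Schwarz inequality and Lemma 6:
$$Y-L^*\le2\sqrt{\eta P(F+\kappa Y)}-P+\mathcal E\le2\sqrt{\eta PF}-P+\mathcal E. \tag{15}$$

It remains to show that one of the main terms in (13) and (15) is at most $(c(d,\eta)-1)L^*$. This is clear if $L^*=0$, and otherwise by homogeneity we may take $L^*=1$. Put $F_k=(k+1)^2/((k+1)^2+4\eta)$, so that $\rho_k=k(1-F_k)$. There are three cases.

- If $F\le F_1$, then $2\sqrt{\eta PF}-P\le\eta F\le\rho_1$.
- If $F\ge F_d$, then $d(1-F)\le\rho_d$.
- Otherwise $F=F_k$ for some $k\in(1,d)$, and $P\le1-F\le\eta F$. The function $2\sqrt{\eta PF}-P$ increases in $P$ on $[0,\eta F]$, and at $P=1-F$ it equals $\rho_k$.

Hence $Y\le c(d,\eta)L^*+\mathcal E$. Rearranging and renaming $\varepsilon$ completes the proof. □

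## 7 Examples

### 7.1 The multipliers

Let $\mathcal W$ be a nondegenerate simplex with vertices $e_0,\dots,e_d$, indexed modulo $d+1$. Fix a real $k\in[1,d]$ and put $p=1/(k+1)$. Choose $\nu\in[0,p]$ with $1+(d-1)\nu=(d+1)p$. Define affine functions by their values at the vertices:

- $u_i$ is 1 at $e_i$, is 0 at $e_{i+1}$, and is $\nu$ at the other vertices;
- $E_i$ is 0 at $e_i$, and is $p+(j-1)(p-\nu)$ at $e_{i+j}$ for $1\le j\le d$.

Checking each vertex shows that $E_i+u_i=E_{i+1}+p$.

Take the prior $E_0$ and the losses $l_t=u_{t-1}+f$, for a constant $f\ge0$. Then $L_t=E_{t-1}+(t-1)(p+f)$, whose unique minimizer is $e_{t-1}$. The algorithm pays $1+f$ on every trial, while $L^*=T(p+f)$. With $k=d$ and $f=0$ the ratio is $d+1$.

For a given $\eta$, take instead
$$f=\frac1{4\eta p},\qquad g(x)=\sqrt{2\eta p}\,\max_i|\nabla u_i\cdot x|.$$
If $w$ has barycentric coordinate $\alpha_i$ at $e_i$, then $E_i(w)\ge p(1-\alpha_i)$ and $g(w-e_i)\le\sqrt{2\eta p}\,(1-\alpha_i)$. This proves (11). Also $l_t(x)-l_t(y)\le\sqrt{2f}\,g(y-x)$, which proves (12). The ratio is now
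$$\frac{1+f}{p+f}=1+\rho_k .$$
To meet our normalization, multiply the prior and the losses by any sufficiently small constant, and multiply $g$ by its square root.

Gordon's stated hypothesis is strong convexity of $L_t$, which is more than (11). If we add $-\frac p2(1-\sum_j\alpha_j^2)$ to the prior, the leaders and $L^*$ are unchanged, and strong convexity holds with learning rate $2\eta$. So when (11) is replaced by strong convexity, the best multiplier lies between $c(d,\eta/2)$ and $c(d,\eta)$.

### 7.2 The additive terms

Let $\mathcal W=\frac12\mathbb B$ with the flat prior, and let $b\le\frac14$. A maximal separated set on the sphere gives at least $b^{-(d-1)/2}/C$ unit vectors $n$ with pairwise inner products at most $1-4b$.

Consider the radii $r=\frac12,\frac12-b,\frac12-2b,\dots$ which are at least $\frac14$. List all the points $rn$ in order of nonincreasing radius as $x_1,x_2,\dots$. There are at least $b^{-(d+1)/2}/C$ of them. To the point $x_i=rn$ attach the hinge loss
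$$\max(0,\ n\cdot w-r+b).$$
It equals $b$ at $x_i$, and it vanishes at the origin and at every later point of the list.

Just before the $i$th hinge loss, present the loss $3^i\omega|w-x_i|$, where $\omega>0$ is very small. All earlier hinge losses vanish at $x_i$, and $3^i>\sum_{j<i}3^j$, so $x_i$ becomes the unique leader. The algorithm therefore pays $b$ on every hinge loss, however it breaks ties. Comparing with the origin shows that $L^*\to0$ as $\omega\to0$.

For a given horizon $T$, take $b$ of order $T^{-2/(d+1)}$, and truncate the sequence or pad it with zero losses. The total loss is then at least $T^{(d-1)/(d+1)}/C$.

Together the two examples establish the following.

**Theorem 4** *The multipliers $d+1$ in Theorem 1 and $c(d,\eta)$ in Theorem 3 cannot be lowered, even if any additive term $o(T)$ is allowed. For every finite multiplier, the additive term must be $\Omega(b^{-(d+1)/2})$ in a bound on the number of mistakes, and $\Omega(T^{(d-1)/(d+1)})$ in a bound on the total loss which holds for all priors.*

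## 8 Conclusion

The MAP algorithm has a relative loss bound no matter how its convex prior is chosen. The multiplier $d+1$ comes from linear losses, which can lead the algorithm around a simplex. The additive term comes from nonlinear losses, which can shave caps off the set of leaders. Theorem 1 shows that, up to $\varepsilon$ and logarithmic factors, an adversary gains no extra mistakes by combining the two. Convexity of the prior lowers the multiplier by the amount given in Theorem 3.

Two questions remain. For the total loss we have found the optimal multiplier and the critical exponent separately. With multiplier $d+1+\varepsilon$, we know only that the best exponent lies between $\frac{d-1}{d+1}$ and $\frac{d+1}{d+3}$. Also, when quadratic growth is replaced by full strong convexity, our upper and lower bounds on the multiplier differ by a factor of two in $\eta$.
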